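# Optimal Two-Sided Bounds Between the Spectrum and the Distribution of Quadratic Forms in Repeated Measures Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests in high-dimensional split-plot designs rest on standardized quadratic forms, whose null distribution is governed by a sequence of standardized eigenvalues. Sattler (2019) showed that convergence of these eigenvalues is necessary and sufficient for convergence to a finite weighted sum of centred $\chi^2_1$ variables plus a normal variable. We replace this equivalence by finite-sample inequalities that hold for every possible limit, every design and all covariance matrices. If the eigenvalues and the weights of the limit have supremum distance $\delta$, then the Kolmogorov and total variation distances of the two laws lie between
$$\exp\{-C(\delta^{-1}\log(e/\delta))^{2/3}\}\qquad\text{and}\qquad C\delta^{1/4}.$$
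Both bounds are optimal up to the constant $C$, including the logarithm. We also find the optimal lower bounds for limits with finitely many or polynomially decaying weights, and the optimal bound $\exp(-C\delta^{-2})$ when the null hypothesis is dropped. Finally, asymptotic exactness at infinitely many levels in a compact subinterval of $(0,1)$ already forces the eigenvalues to converge, while finitely many levels do not suffice in general.

**Keywords:** quadratic forms, high dimensions, repeated measures, weighted chi-square distributions, stability of characterizations.

## 1 Motivation and Introduction

Modern studies often record many measurements on few subjects, who may in turn be spread over many groups. Group, time and interaction effects in such split-plot designs are commonly tested with a standardized quadratic form in the group means. For normal data, its null distribution is a weighted sum of centred $\chi_1^2$ variables, and the weights are the standardized eigenvalues of an unknown covariance matrix. Choosing a limit distribution therefore amounts to choosing a sequence of weights. One would like to know how an error in the weights is related to an error in the level.

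Chen and Qin (2010) worked under conditions that make the limit normal. Pauly et al. (2015), for one group, and Sattler and Pauly (2018), for several groups, also obtained non-normal limits. The main theorem of Sattler (2019) characterizes convergence to a finite weighted sum plus a normal variable by convergence of the standardized eigenvalues. For infinite sums without a normal part it gives sufficiency. Mixed limits also occur for non-normal data, see Wang and Xu (2022).

The qualitative theory is complete. Sevastyanov (1961) and Nourdin and Poly (2012) described all limits of centred Gaussian quadratic forms, and the equivalence for infinite sums follows from their arguments. Convergence even holds in total variation (Nourdin and Poly, 2013).

Less is known quantitatively. For the "if" direction, Davydov and Martynova (1987), Zintout (2013), Götze et al. (2019) and Kosov (2021) bound the distance of two laws by the $\ell_2$ or $\ell_1$ distance of the weights. These distances do not tend to zero when the limit has a normal part. For the "only if" direction, the closest result we know is the Wasserstein lower bound of Arras et al. (2019, Section 2.4). It concerns a fixed limit with finitely many weights and no normal part. We know of no quantitative converse for infinitely many weights, and of none that is uniform in the limit.

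Here we quantify both directions for all limits and show that the resulting rates are optimal. Section 2 fixes the model, Section 3 states the inequalities, and Section 4 gives matching examples. After a brief conclusion, the appendix contains all proofs.

## 2 Statistical Model and Hypotheses

We observe independent vectors
$$X_{i,j}\sim\mathcal N_d(\mu_i,\Sigma_i),\qquad j=1,\dots,n_i,\quad i=1,\dots,a,$$
and put $N=\sum_i n_i$ and $\mu=(\mu_1^\top,\dots,\mu_a^\top)^\top$. The covariance matrices need not be equal. The null hypothesis is
$$H_0(T):\ T\mu=0$$
for an orthogonal projection $T$. Let $J_d$ be the $d\times d$ matrix of ones and $P_d=I_d-J_d/d$. The choices $P_a\otimes J_d/d$, $J_a/a\otimes P_d$ and $P_a\otimes P_d$ for $T$ express the absence of a group, time and interaction effect, respectively.

With $V_N=\bigoplus_i(N/n_i)\Sigma_i$, we assume only that $TV_NT\ne0$. Limits refer to an arbitrary sequence of designs, which includes the five asymptotic frameworks of Sattler (2019). The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a subscript shows a dependence.

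## 3 The Test Statistic and Its Asymptotics

Let $\overline X$ be the vector of stacked group means, and set
$$Q_N=N\overline X^\top T\overline X,\qquad \widetilde W_N=\frac{Q_N-\mathbb E_{H_0}Q_N}{\sqrt{\operatorname{Var}_{H_0}Q_N}}.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $TV_NT$, followed by zeros. The standardized eigenvalues are $\beta_s=\lambda_s/(\sum_l\lambda_l^2)^{1/2}$.

We allow weights of both signs. Let $\mathcal B$ be the set of sequences $b=(b_s)_{s\in\mathbb Z\setminus\{0\}}$ with
$$b_1\ge b_2\ge\dots\ge0,\qquad b_{-1}\le b_{-2}\le\dots\le0,\qquad \gamma_b:=1-\sum_sb_s^2\ge0.$$
Let $\mathcal B_+$ consist of those without negative entries. We call a finitely supported $b\in\mathcal B_+$ with $\gamma_b=0$ a *spectrum*. For independent standard normal variables $Z_s$, define
$$Y_b=\sum_{s\neq0}b_s\frac{Z_s^2-1}{\sqrt2}+\sqrt{\gamma_b}\,Z_0 .$$
Diagonalization shows that under $H_0(T)$ the statistic $\widetilde W_N$ has the law of $Y_\beta$, where $\beta$ is the spectrum of standardized eigenvalues.

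Write $d_K(\beta,b)$ and $d_{TV}(\beta,b)$ for the Kolmogorov and total variation distances between $Y_\beta$ and $Y_b$. For $b\in\mathcal B_+$, let $q_{b,1-\alpha}$ be the $(1-\alpha)$-quantile of $Y_b$. Then $d_K(\beta,b)$ is the supremum over $\alpha$ of the error in the level of the test $\mathbf 1\{\widetilde W_N>q_{b,1-\alpha}\}$. Finally, put
$$\Lambda_b(R)=\gamma_bR^2+\sum_s\log(1+b_s^2R^2),\qquad M(\delta)=\frac{\log(e/\delta)}{\delta}\quad(0<\delta\le1).$$

**Theorem 3.1.** *Let $\beta,b\in\mathcal B$ be distinct and $\delta=\|\beta-b\|_\infty$. For every $R\ge1$,*
$$\exp\Big\{-C\Big(\Lambda_b(R)+\frac{M(\delta)}R\Big)\Big\}\ \le\ d_K(\beta,b)\ \le\ d_{TV}(\beta,b)\ \le\ C\delta^{1/4}.\tag{1}$$
*Moreover, the following bounds hold without any condition on $\beta$.*

*a) If $b$ has at most $r$ nonzero entries, then $d_K(\beta,b)\ge(\delta/e)^{C(r+1)}$.*

*b) If $\gamma_b=0$ and $|b_s|\le K|s|^{-\kappa}$ for some $\kappa>1/2$, then*
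$$d_K(\beta,b)\ge\exp\{-C_{K,\kappa}M(\delta)^{1/(1+\kappa)}\}.$$

*c) For every $b$, we have $d_K(\beta,b)\ge\exp\{-CM(\delta)^{2/3}\}$.*

Solving c) for $\delta$ gives a uniform converse. If the null distribution of $\widetilde W_N$ is within $\varepsilon\le e^{-2}$ of the law of $Y_b$ in Kolmogorov distance, then
$$\sup_s|\beta_s-b_s|\le C\,\frac{\log\log(1/\varepsilon)}{\log^{3/2}(1/\varepsilon)}.\tag{2}$$
In case b), the exponent $3/2$ improves to $1+\kappa$, with a constant depending on $K$ and $\kappa$.

**Relation to earlier results.** Since $|b_s|\le|s|^{-1/2}$, the sets $\mathcal B$ and $\mathcal B_+$ are compact in the supremum norm, and coordinatewise convergence in them is uniform. Hence (1) shows that, under $H_0(T)$, $\widetilde W_N$ converges in distribution to $Y_b$ if and only if $\beta_s\to b_s$ for all $s$, and that no other limits occur. This contains both parts of Theorem 3.1 of Sattler (2019), together with their known completion described in Section 1. Our contribution is the rates. For a fixed $b$ with $\gamma_b=0$, part a) is close in spirit to Arras et al. (2019). Its point is that the bound depends on $b$ only through $r$.

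Because of the negative weights, the theorem applies to every standardized quadratic form in a centred normal vector. This matters when $\mathbb E_{H_0}Q_N$ is replaced by an unbiased quadratic estimator, since the resulting negative weights need not be negligible. For example, take $d=1$, $\Sigma_i=1$, $n_i=n\geq4$, $T=P_a$ and the pooled variance estimator. Estimation then multiplies the variance of the numerator by $1+(a-1)/(a(n-1))$, which does not tend to one as $a\to\infty$ with $n$ fixed. Theorem 3.2 of Sattler (2019), which we do not use, needs this correction in that regime.

A test is only used at a few small levels, so one may ask whether exactness at those levels could hold for the wrong weights. The next theorem weakens the hypothesis of the "only if" direction accordingly.

**Theorem 3.2.** *Assume $H_0(T)$ and let $A\subset(0,1)$.*

*a) Suppose that $A$ has an accumulation point in $(0,1)$, and let $b\in\mathcal B_+$. Then*
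$$P(\widetilde W_N>q_{b,1-\alpha})\to\alpha\quad\text{for all }\alpha\in A$$
*if and only if $\beta_s\to b_s$ for all $s$.*

*b) If $A$ is finite, there are spectra $\beta\ne b$ with $P(Y_\beta>q_{b,1-\alpha})=\alpha$ for all $\alpha\in A$.*

The converse also survives outside the null hypothesis, at a different rate. For $b\in\mathcal B$ put $b_0=0$. For $\theta=(\theta_s)_{s\in\mathbb Z}$ with $\sum_s\theta_s^2=\gamma_b$, let
$$Y_{b,\theta}=\sum_{s\in\mathbb Z}\Big(b_s\frac{Z_s^2-1}{\sqrt2}+\theta_sZ_s\Big).$$
For arbitrary $\mu$, the variable $(Q_N-\mathbb EQ_N)/\sqrt{\operatorname{Var}Q_N}$ has the law of some $Y_{\beta,\theta}$, now with $\beta_s=\lambda_s\sqrt{2/\operatorname{Var}Q_N}$.

**Theorem 3.3.** *For any two such variables with $\delta=\|\beta-b\|_\infty>0$,*
$$d_K(Y_{\beta,\theta},Y_{b,\theta'})\ge\exp(-C\delta^{-2}).$$

## 4 Optimality

The lower bounds are too small to be assessed by simulation, so we examine the rates through exact examples.

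Every spectrum $\beta$ with $r$ nonzero entries occurs in the homoscedastic model of Sattler (2019), for any $a$ and any sample sizes. Take $d=r+1$, $T=J_a/a\otimes P_d$, and a positive definite $\Sigma$ that has the vector of ones as an eigenvector and remaining eigenvalues $\beta_1,\dots,\beta_r$. Thus the rates cannot be improved even in that smaller model.

**Theorem 4.1.**

*a) For all sufficiently large $r$ and all $0<\delta\le cr^{-3}$, there are spectra $\beta,b$ with $r$ nonzero entries such that $\|\beta-b\|_\infty\ge\delta$ and $d_{TV}(\beta,b)\le\delta^{cr}$.*

*b) For every $\kappa>1/2$, there is a fixed $b\in\mathcal B_+$ with $\gamma_b=0$ and $0<b_s\le C_\kappa s^{-\kappa}$ for $s\geq1$, and there are spectra $\beta^{(j)}$ with $0<\delta_j=\|\beta^{(j)}-b\|_\infty\to0$, such that*
$$d_{TV}(\beta^{(j)},b)\le\exp\{-c_\kappa M(\delta_j)^{1/(1+\kappa)}\}.$$

*c) For all sufficiently small $\delta>0$, there are spectra $\beta,b$ with $\|\beta-b\|_\infty\ge\delta$ and*
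$$d_{TV}(\beta,b)\le\exp\{-cM(\delta)^{2/3}\}.$$

*d) For all $0<\delta\le1/2$, there are spectra $\beta,b$ with $\|\beta-b\|_\infty=\delta$ and $d_K(\beta,b)\ge c\delta^{1/4}$.*

*e) For all sufficiently small $\delta>0$, there are a spectrum $b$ and a variable $Y_{\beta,\theta}$, arising from $Q_N$ under an alternative, with $\|\beta-b\|_\infty\ge\delta$ and $d_{TV}(Y_{\beta,\theta},Y_b)\le\exp(-c\delta^{-2})$.*

Parts a)–c) match the corresponding parts of Theorem 3.1. In particular, the iterated logarithm in (2) is necessary. Part d) matches the upper bound in (1), and part e) matches Theorem 3.3.

Part b) also separates the two cases of the theorem of Sattler (2019). For a limit with finitely many weights, the error in the eigenvalues is bounded by a power of the error in distribution. For a fixed limit with infinitely many weights, every such power bound can fail.

## 5 Conclusion

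We have turned the equivalence between convergence of the standardized eigenvalues and convergence of the test statistic into finite-sample inequalities with optimal rates. The two directions behave very differently. Weights that are accurate in the supremum norm always give accurate critical values, whatever the dimension and the number of groups. Accurate critical values, in contrast, determine the weights only at the logarithmic rate (2) in the worst case.

The optimality statements concern the classes of limits in Theorem 3.1, and individual limits may admit better bounds. We have not tried to optimize the constants. For non-normal data, the Kolmogorov bounds carry over by the triangle inequality, up to the error of approximating the statistic by its Gaussian counterpart.

## 6 Appendix

Let $F_b$ and $\varphi_b$ be the distribution function and characteristic function of $Y_b$. On $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$ define, with principal logarithms,
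$$\ell_b(z)=-\frac{\gamma_bz^2}2+\sum_s\{\log(1-b_sz)+b_sz\}.$$
Then
$$\varphi_b(t)=\exp\{-\ell_b(i\sqrt2t)/2\},\qquad \operatorname{Re}\ell_b(iy)=\Lambda_b(|y|)/2,$$
and $E_b=e^{\ell_b}$ extends to an entire function. The use of this entire function follows Nourdin and Poly (2012). Carrying estimates for characteristic functions into a growing disc is familiar from Sapogov's stability version of Cramér's theorem, see Linnik and Ostrovskii (1977).

From $\gamma_b+\sum_s b_s^2=1$ we obtain
$$\log(1+R^2)\le\Lambda_b(R)\le R^2.\tag{3}$$
If $\|b\|_\infty\le1/4$, concavity of the logarithm gives $\Lambda_b(R)\ge16\log(1+R^2/16)$, and hence
$$|\varphi_b(t)|\le(1+t^2/8)^{-4}.\tag{4}$$

We use four standard facts. In the first two, $U_1$ and $U_2$ are centred with variance one and have characteristic functions $\varphi_1$ and $\varphi_2$.

**(F1)** If $d_K(U_1,U_2)\le\varepsilon$, then integration by parts and Chebyshev's inequality give
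$$|\varphi_1(t)-\varphi_2(t)|\le|t|\int\min(\varepsilon,x^{-2})\,dx=4|t|\sqrt\varepsilon.$$

**(F2)** If $\varphi_1,\varphi_2$ are integrable, then $d_{TV}(U_1,U_2)\le C\|\varphi_1-\varphi_2\|_{L^1}^{2/3}$. Indeed, Fourier inversion on $[-x,x]$ and Chebyshev's inequality outside give the bound $x\|\varphi_1-\varphi_2\|_{L^1}+x^{-2}$ for every $x>0$.

**(F3)** Let $h$ be continuous on a connected set and take values arbitrarily close to $0$. If $|e^h-1|\le\varepsilon\le1/2$ throughout, then $h$ is the principal logarithm of $e^h$, so $|h|\le2\varepsilon$.

**(F4)** Let $f$ be holomorphic near $\{|z|\le R\}$. Suppose that $|f|\le B$ on this disc and $|f|\le B\varepsilon$ on its vertical diameter, where $\varepsilon\le1$. Then $|f|\le B\varepsilon^\vartheta$ on $\{|z|\le R/2\}$ for an absolute $\vartheta>0$. This is the two-constants theorem (Ransford, 1995) applied to each half-disc.

### 6.1 The lower bounds in Theorem 3.1

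Define the signed counting function
$$D_b(x)=\#\{s:b_s>x\}\quad(x>0),\qquad D_b(x)=-\#\{s:b_s<x\}\quad(x<0),$$
and put $p(x)=x^2(D_\beta(x)-D_b(x))$. We have $x^2|D_b(x)|\le1$, and $D_\beta(x)$ and $D_b(x)$ cannot have opposite signs. Therefore $|p|\le1$, and $p$ vanishes outside $[-1,1]$.

The supremum $\delta\le1$ is attained at some index $s$. Between $\beta_s$ and $b_s$, one counting function has modulus at least $|s|$ and the other at most $|s|-1$. Let $x_0=(\beta_s+b_s)/2$ and $I=[x_0-\delta/4,x_0+\delta/4]$. On $I$ the function $p$ has constant sign, and
$$|x|\ge\delta/4,\qquad |D_\beta(x)-D_b(x)|\ge1,\qquad |p(x)|\ge\delta^2/16.\tag{5}$$

Put $G=\ell_\beta-\ell_b$ and $g(w)=G(1/w)$ for $w\notin[-1,1]$. Differentiation in $\xi$ verifies that
$$\log(1-\xi/w)+\frac\xi w=-\frac{\xi^2}{2w^2}-\frac1{w^2}\int_0^\xi\frac{x^2}{w-x}\,dx\qquad(|\xi|\le1).$$
We sum over the weights. The quadratic terms, including the normal parts, cancel in the difference, which leaves
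$$-w^2g(w)=\int_{-1}^1\frac{p(x)}{w-x}\,dx.\tag{6}$$
The main step is to show that $g$ is small even close to the whole interval $[-1,1]$.

**Lemma 6.1.** *There are absolute constants $C_0,c_0>0$ with the following property. If $R\ge1$, $L\ge C_0\Lambda_b(R)$ and $d_K(\beta,b)\le e^{-L}$, then*
$$|g(w)|\le e^{-c_0L}\qquad\text{whenever }\operatorname{dist}(w,[-1,1])\ge2/R.$$

**Proof.** Write $\Lambda=\Lambda_b(R)$. By (3), $\Lambda\ge\log2$ and $R\le e^{\Lambda/2}$.

*Step 1: the imaginary axis.* For $\sqrt2|t|\le R$ we have $|\varphi_b(t)|\ge e^{-\Lambda/4}$. If $C_0$ is large, (F1) gives
$$|\varphi_\beta(t)/\varphi_b(t)-1|\le4e^{3\Lambda/4-L/2}\le\tfrac14e^{-L/4}.$$
Since $G(0)=0$, (F3) applied to $-G/2$ yields
$$|G(iy)|\le e^{-L/4}\qquad(|y|\le R).\tag{7}$$
Taking real parts at $y=R$ shows that $\Lambda_\beta(R)\le\Lambda+2\le4\Lambda$.

*Step 2: growth in the disc.* Call a weight $\xi$ large if $|\xi|R>1/2$, and small otherwise. Let $\omega_b$ be the sum of the large weights of $b$, and set $\tilde\ell_b(z)=\ell_b(z)-\omega_bz$. Let $z\in\Omega$ with $|z|\le R$.

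The contribution of a small weight to $\tilde\ell_b(z)$ has modulus at most $\xi^2R^2$. A large weight contributes $\log(1-\xi z)$, whose real part is at most $\log(1+|\xi|R)$ and whose imaginary part has modulus at most $\pi$. In the respective range of $\xi$, each of these three bounds is at most $C\log(1+\xi^2R^2)$. The same applies to $\beta$, so
$$\operatorname{Re}\tilde\ell_b(z),\quad|\operatorname{Im}\tilde\ell_b(z)|,\quad\operatorname{Re}\tilde\ell_\beta(z),\quad|\operatorname{Im}\tilde\ell_\beta(z)|\ \le\ C\Lambda.\tag{8}$$
Taking imaginary parts in (7) at $y=R$ now gives $|\omega_\beta-\omega_b|R\le C\Lambda$.

Consider the entire function $\Delta(z)=e^{-\omega_bz}(E_\beta(z)-E_b(z))$. On $\Omega$ it satisfies
$$\Delta(z)=e^{(\omega_\beta-\omega_b)z+\tilde\ell_\beta(z)}-e^{\tilde\ell_b(z)}=e^{\tilde\ell_b(z)}(e^{G(z)}-1).$$
By (7), (8) and continuity, $|\Delta|\le e^{C\Lambda}$ on $\{|z|\le R\}$ and $|\Delta|\le e^{C\Lambda-L/4}$ on the vertical diameter. Hence (F4) gives $|\Delta|\le e^{C\Lambda-\vartheta L/4}$ on $\{|z|\le R/2\}$.

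*Step 3: division.* Let $\operatorname{dist}(w,[-1,1])\ge2/R$. Then $|1/w|\le R/2$, and every weight satisfies
$$|1-\xi/w|^{-1}\le1+\frac{|\xi|}{|w-\xi|}\le1+|\xi|R.$$
As in Step 2, it follows that $\operatorname{Re}\tilde\ell_b(1/w)\ge-C\Lambda$. For large $C_0$, therefore,
$$|e^{g(w)}-1|\le e^{C\Lambda-\vartheta L/4}\le\tfrac12e^{-\vartheta L/8}.$$
The set of these $w$ is connected, and $g(w)\to0$ as $w\to\infty$. So (F3) proves the claim with $c_0=\vartheta/8$. ∎

**Proof of the lower bound in (1).** We may assume $R\le1/\delta$. Indeed, for $R>1/\delta$, (3) gives $\Lambda_b(1/\delta)+\log(e/\delta)\le3\Lambda_b(R)$, so the assertion for $1/\delta$ implies the one for $R$. It then suffices to show that $d_K(\beta,b)\le e^{-L}$ and $L\ge C_0\Lambda_b(R)$ together imply $L\le CM(\delta)/R$.

By (6), $|g|\le16\delta^{-3}$ on the strip $\delta/2\le\operatorname{Im}w\le2/R$. By Lemma 6.1, $|g|\le e^{-c_0L}$ on its upper edge. The line $\operatorname{Im}w=\delta$ lies at relative height at least $R\delta/4$ in this strip. Hadamard's three-lines theorem therefore gives
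$$|g(x+i\delta)|\le16\delta^{-3}e^{-c_0LR\delta/4}\qquad(x\in\mathbb R).\tag{9}$$

Put $\tau=\log(64/\delta^2)$ and $\sigma^2=\delta^2/(32\tau)$. Let $\phi$ be the density of $\mathcal N(x_0,\sigma^2)$, regarded as an entire function. Its mass outside $I$ is at most $e^{-\tau}=\delta^2/64$. By (5) and $|p|\le1$,
$$\Big|\int p\phi\Big|\ge\frac{\delta^2}{16}\cdot\frac{63}{64}-\frac{\delta^2}{64}\ge\frac{\delta^2}{32}.$$

On the other hand, apply Cauchy's formula to $\phi$ on the strip $|\operatorname{Im}w|\le\delta$. Using (6) and $g(\bar w)=\overline{g(w)}$, we get
$$\Big|\int p\phi\Big|\le\frac1\pi\int_{\mathbb R}(x^2+\delta^2)\,|g(x+i\delta)|\,|\phi(x+i\delta)|\,dx.$$
Here $|\phi(x+i\delta)|=e^{16\tau}\phi(x)$ and $\int(x^2+\delta^2)\phi(x)\,dx\le3$. Together with (9), this yields
$$\delta^2/32\le16\delta^{-3}\exp(16\tau-c_0LR\delta/4).$$
Thus $LR\delta\le C\log(e/\delta)$, as required. ∎

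**Proof of parts a)–c).** For c), use (3) and $R=M(\delta)^{1/3}$ in (1). For b), use
$$\Lambda_b(R)\le2\int_0^\infty\log(1+K^2R^2x^{-2\kappa})\,dx=C_\kappa(KR)^{1/\kappa}$$
and $R=M(\delta)^{\kappa/(1+\kappa)}$.

For a), the point $0$ and the nonzero weights of $b$ cut $(-1,1)$ into at most $r+2$ intervals. On each of them $D_b$ is constant and $D_\beta$ is monotone, so $p$ changes sign at most $2r+3$ times in total. Hence there is a monic polynomial $\Pi$ of degree $k\le2r+3$, with roots in $[-1,1]$, such that $p\Pi$ has one sign almost everywhere.

For every real $y$, the mean of $\log|x-y|$ over $x\in I$ is at least $\log(\delta/(4e))$. Jensen's inequality and (5) give
$$\Big|\int p\Pi\Big|\ge\frac{\delta^3}{32}\Big(\frac\delta{4e}\Big)^k.$$
Suppose that $d_K(\beta,b)\le e^{-L}$ with $L\ge C_0$. Then (6) and Lemma 6.1 with $R=1$ give
$$\Big|\int p\Pi\Big|=\frac1{2\pi}\Big|\oint_{|w|=3}w^2g(w)\Pi(w)\,dw\Big|\le27\cdot4^ke^{-c_0L}.$$
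Consequently $L\le C(r+1)\log(e/\delta)$. ∎

### 6.2 The upper bound in Theorem 3.1

Let $S$ contain all nonzero integers, or all but one. Let $Y_b^S$ be obtained from $Y_b$ by restricting the sum to $S$ and keeping the normal part.

**Lemma 6.2.** *If $f\in C^2(\mathbb R;\mathbb C)$ has bounded first and second derivatives, then*
$$|\mathbb Ef(Y_\beta^S)-\mathbb Ef(Y_b^S)|\le\sqrt2\,\delta\,\|f''\|_\infty.$$

**Proof.** By truncation and $L^2$ convergence, we may assume that both sequences are finitely supported and distinct. Put $h=\beta-b$, $b(u)=b+uh$ and $U_u=Y^S_{b(u)}$. For $0<u<1$, the number $\gamma_{b(u)}$ is positive and has derivative $-2\sum_sb_s(u)h_s$.

For $s\in S$, Gaussian integration by parts gives
$$\mathbb E[f'(U_u)(Z_s^2-1)]=\sqrt2\,b_s(u)\,\mathbb E[f''(U_u)Z_s^2].$$
Treating $Z_0$ in the same way, we obtain
$$\frac d{du}\mathbb Ef(U_u)=\mathbb E\Big[f''(U_u)\Big(\sum_{s\in S}b_s(u)h_s(Z_s^2-1)-\sum_{s\notin S}b_s(u)h_s\Big)\Big].$$
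The last sum has at most one term. Hence the factor in parentheses has second moment at most $2\sum_sb_s(u)^2h_s^2\le2\delta^2$. The Cauchy–Schwarz inequality and integration over $u$ finish the proof. ∎

**Proof of the upper bound in (1).** We may assume $\delta\le1/16$.

If $\|b\|_\infty<1/8$, then (4) applies to both sequences. Lemma 6.2 with $f(x)=e^{itx}$ gives
$$|\varphi_\beta(t)-\varphi_b(t)|\le\min\{\sqrt2\delta t^2,\,2(1+t^2/8)^{-4}\}\le C\sqrt\delta\,|t|(1+t^2/8)^{-2}.$$
By (F2), $d_{TV}(\beta,b)\le C\delta^{1/3}$.

Otherwise choose $s$ with $|b_s|\ge1/8$, and let $S$ omit $s$. Convolving a 1-Lipschitz function with $\mathcal N(0,\delta)$ changes it by at most $\sqrt\delta$ and makes its second derivative at most $\delta^{-1/2}$ in modulus. By Lemma 6.2, the Wasserstein-1 distance between $Y_\beta^S$ and $Y_b^S$ is therefore at most $4\sqrt\delta$. Choose a coupling $(U,U')$ of these variables, independent of $Z_s$, with $\mathbb E|U-U'|\le4\sqrt\delta$.

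The $\chi_1^2$ density is decreasing on $(0,\infty)$. So a shift by $y$ changes this law by $P(Z_s^2\le|y|)\le\sqrt{|y|}$ in total variation. Multiplication by $\beta_s/b_s$, which differs from one by at most $8\delta\le1/2$, changes it by at most $C\delta$. Conditioning on $(U,U')$ gives
$$d_{TV}(\beta,b)\le C\delta+C\,\mathbb E(|U-U'|+\delta)^{1/2}\le C\delta^{1/4}.\qquad∎$$

### 6.3 Proof of Theorem 3.2

For $b\in\mathcal B_+$, put $x_b=-\infty$ if $\gamma_b>0$, and $x_b=-\sum_sb_s/\sqrt2\in[-\infty,0)$ otherwise. The function $F_b$ is continuous and vanishes to the left of $x_b$. We first show that it is real analytic on $(x_b,\infty)$.

For $\gamma_b>0$ this follows from the convolution with a normal law. For $\gamma_b=0$, the inversion formula reads
$$F_b(x)-F_b(x')=\frac1{2\pi i}\int_{i\mathbb R}\frac{e^{-zx'/\sqrt2}-e^{-zx/\sqrt2}}z\,e^{-\ell_b(z)/2}\,dz.$$
For $w=\rho e^{i\psi}$ with $\pi/3\le|\psi|\le\pi/2$, we have $|1-w|\ge(1+\rho)/2$ and
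$$\frac{\partial}{\partial\rho}\log|(1-w)e^w|=\frac{\rho(1-2\cos^2\psi)+\rho^2\cos\psi}{|1-w|^2}\ge0.$$
In particular, $|(1-w)e^w|\ge1$. On these two sectors, for every $k\ge1$, it follows that
$$|e^{-\ell_b(z)/2}|\le2^{k/2}(1+b_1|z|)^{-1/2}\exp\{-(b_1+\dots+b_k)\operatorname{Re}z/2\}.$$
If $x,x'>-(b_1+\dots+b_k)/\sqrt2$, we may thus move the contour to the rays $\arg z=\pm\pi/3$. There the integrand decays exponentially, uniformly in a complex neighbourhood of $x$. As $k$ is arbitrary, analyticity follows. Consequently $F_b$ is strictly increasing on $(x_b,\infty)$, and its quantiles are unique and continuous in the level.

*a)* Sufficiency follows from (1). For necessity, let $b'\in\mathcal B_+$ be a subsequential limit of the standardized eigenvalues. By (1), $F_{b'}$ and $F_b$ agree at $q_{b,1-\alpha}$ for all $\alpha\in A$. These points accumulate at a point where both functions are positive, and which therefore lies above $\bar x=\max(x_b,x_{b'})$. By analyticity, the functions agree on $(\bar x,\infty)$. If $\bar x$ is finite, one of them vanishes there, and by continuity so does the other. Hence $F_{b'}=F_b$, and (1) gives $b'=b$. Compactness of $\mathcal B_+$ completes the argument.

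*b)* Let $A$ have $k$ elements. The spectra with exactly $k+2$ nonzero entries, all distinct, form a manifold of dimension $k+1$. By (1) and uniqueness of quantiles, the map $b\mapsto(q_{b,1-\alpha})_{\alpha\in A}\in\mathbb R^k$ is continuous on it. By invariance of domain, this map is not injective. ∎

### 6.4 Proof of Theorem 3.3

The characteristic function of $Y_{b,\theta}$ is $\exp\{-\ell_{b,\theta}(i\sqrt2t)/2\}$, where
$$\ell_{b,\theta}(z)=\sum_{s\in\mathbb Z}\Big\{\log(1-b_sz)+b_sz-\frac{\theta_s^2z^2}{2(1-b_sz)}\Big\}.$$
Its derivatives are the meromorphic functions
$$\ell_{b,\theta}'(z)=-\sum_s\frac{b_s^2z(1-b_sz)+\theta_s^2z(1-b_sz/2)}{(1-b_sz)^2},$$
$$\ell_{b,\theta}''(z)=-\sum_s\Big\{\frac{b_s^2}{(1-b_sz)^2}+\frac{\theta_s^2}{(1-b_sz)^3}\Big\}.$$
On the imaginary axis $|\ell_{b,\theta}''|\le1$, and hence $|\ell_{b,\theta}(iy)|\le y^2/2$.

Now let $G=\ell_{\beta,\theta}-\ell_{b,\theta'}$ and $R=8/\delta$. Suppose that the Kolmogorov distance is at most $e^{-L}$, where $L=C_1R^2$ with a large absolute constant $C_1$. Step 1 of Lemma 6.1, with $2R$ and $4R^2$ in place of $R$ and $\Lambda$, gives $|G(iy)|\le e^{-L/4}$ for $|y|\le2R$. Since $|G''|\le2$ there, Taylor's formula with increment $e^{-L/8}$ yields $|G'(iy)|\le3e^{-L/8}$ for $|y|\le R$.

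Let $\Pi(z)=\prod_\xi(1-\xi z)$, where $\xi$ runs with multiplicity through the weights of both sequences that satisfy $|\xi|R>1/2$. On $\{|z|\le R\}$, this product and all its subproducts are bounded by
$$\exp\Big(\sum_\xi|\xi|R\Big)\le\exp\Big(2\sum_\xi\xi^2R^2\Big)\le e^{4R^2}.$$
For the remaining weights, $|1-\xi z|\ge1/2$ on this disc. Thus $\Pi^2G'$ is holomorphic near the disc and bounded on it by $e^{CR^2}$. By (F4),
$$|\Pi(z)^2G'(z)|\le e^{CR^2-cL}\qquad(|z|\le R/2).\tag{10}$$

Let $I$ be as in (5). The mean of $|x-\xi|^{-1/2}$ over $x\in I$ is at most $4/\sqrt\delta$. Since $\log(1+y)\le\sqrt y$, there is an $x\in I$, different from all weights, with
$$\sum_\xi\log\Big(1+\frac{|\xi|}{|x-\xi|}\Big)\le C\sum_\xi\sqrt{|\xi|R}\le CR^2.$$
Let $\Gamma$ be the circle whose diameter joins $0$ and $1/x$. It lies in $\{|z|\le R/2\}$, and $\operatorname{Re}(1/z)=x$ on $\Gamma\setminus\{0\}$. Hence $|1-\xi z|^{-1}\le1+|\xi|/|x-\xi|$ on $\Gamma$, and so $|\Pi|^{-1}\le e^{CR^2}$ there.

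Derivatives of rational functions have zero residues, so only the logarithms contribute to the integral of $G'$ over $\Gamma$. By (5) and (10),
$$1\le|D_\beta(x)-D_b(x)|=\frac1{2\pi}\Big|\oint_\Gamma G'(z)\,dz\Big|\le Re^{CR^2-cL}.$$
This is impossible for large $C_1$. ∎

### 6.5 The examples

We need two vectors with many equal power sums whose ordered entries are far apart. Pairs built from Chebyshev polynomials are a familiar tool for such purposes, see Kong and Valiant (2017) and Anari et al. (2017). With a number of equal power sums proportional to the length $r$, the usual pair has displacement of order $1/r$. The next lemma gains a factor $\log r$.

Its first step is a dual form of the approximation of the sign function on two intervals, a problem studied by Eremenko and Yuditskii (2007). Its second step is the classical argument from Markov's moment problem, see Krein and Nudelman (1977). We prove both directly.

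**Lemma 6.3.** *There is an absolute $K_0$ such that, for all integers $m\ge2$ and $r\ge K_0m$, there are non-increasing vectors $u,v\in[-1,1]^r$ with*
$$\sum_su_s^k=\sum_sv_s^k\quad(1\le k\le2m),\qquad\|u-v\|_\infty\ge\frac{\log m}{8m}.$$

**Proof.** *Step 1: a signed measure with a gap.* Put $q=m^{-1/(4m)}$ and $\eta=1-q$. Then $q\ge1/2$ and $\eta\ge\log m/(8m)$. For $0\le j<2m$ let $x_j=|1-qe^{i\pi j/m}|\in[\eta,2)$. With $\epsilon_x$ the unit mass at $x$, define
$$\nu=\frac1{2m}\sum_{j=0}^{2m-1}\frac{(-1)^j}{x_j}(\epsilon_{x_j}-\epsilon_{-x_j}).$$

For an absolutely convergent Fourier series $f$, the average $(2m)^{-1}\sum_j(-1)^jf(\pi j/m)$ is the sum of its coefficients at the odd multiples of $m$. For $f(\psi)=|1-qe^{i\psi}|^{2k}$ with $0\le k<m$, this sum is zero. The even moments of $\nu$ vanish by symmetry, so all its moments of order at most $2m$ vanish.

Next, the function
$$|1-qe^{i\psi}|^{-1}=\Big|\sum_{k\ge0}\binom{2k}k4^{-k}q^ke^{ik\psi}\Big|^2$$
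has positive Fourier coefficients. Those at $\pm m$ are at least $\binom{2m}m4^{-m}q^m\ge q^m/(2\sqrt m)$. Therefore
$$\nu((0,\infty))\ge m^{-3/4}.$$
Moreover, $x_j^2=\eta^2+4q\sin^2(\pi j/(2m))$, so $x_j=x_{2m-j}\ge j/m$ for $1\le j\le m$. The total variation of $\nu$ is thus at most $(m\eta)^{-1}+2\sum_{j=1}^mj^{-1}\le C\log m$.

Set $\Psi_0(x)=\nu((x,\infty))/\nu((0,\infty))$. This step function vanishes outside $[-2,2]$ and equals one on $(-\eta,\eta)$. It has at most $4m$ jumps, of total size at most $Cm^{3/4}\log m\le Cm$. By integration by parts, it is orthogonal to all polynomials of degree less than $2m$.

*Step 2: integer values.* Let $J=[-2,-\eta]\cup[\eta,2]$. The vectors $(\int_Jx^kf(x)\,dx)_{k=0}^{2m}$, for measurable $f:J\to[0,1]$, form a convex set, which is compact by weak-* compactness. Among all $f$ whose first $2m$ coordinates agree with those of $\Psi_0-\lfloor\Psi_0\rfloor$, choose one with maximal last coordinate.

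Its vector is a boundary point. A supporting hyperplane gives a nonzero polynomial $\Pi$ of degree at most $2m$ such that $f$ maximizes $\int_J\Pi f$. Hence $f$ equals the indicator of $J\cap\{\Pi>0\}$ almost everywhere, and this indicator has at most $2m+4$ jumps.

Let $\Psi$ be the right-continuous version of $\lfloor\Psi_0\rfloor+f$, with $f=0$ outside $J$. It is an integer-valued step function with total variation at most $K_0m$, for an absolute $K_0$. It vanishes outside $[-2,2]$, equals one on $(-\eta,\eta)$, and is orthogonal to all polynomials of degree less than $2m$.

*Step 3: the vectors.* List the positions of the downward jumps of $\Psi$ as $2u_s$ and those of the upward jumps as $2v_s$, repeated according to their sizes. The lists have equal length. Extend $u$ and $v$ to length $r$ with entries $1$, and sort them. Then
$$\Psi(x)=\#\{s:2u_s>x\}-\#\{s:2v_s>x\}.$$
For $1\le k\le2m$, this gives $2^k\sum_s(u_s^k-v_s^k)=k\int x^{k-1}\Psi(x)\,dx=0$.

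Finally, $\Psi(0)=1$ and no jump lies in $(-\eta,\eta)$. For $j=\#\{s:u_s>0\}$ we therefore have $2u_j\ge\eta$ and $2v_j\le-\eta$. ∎

**Lemma 6.4.** *There is an absolute integer $r_0$ such that, for $r\ge r_0$ and $0<\rho\le1/2$, there are non-increasing vectors $\lambda,\lambda'\in[1-\rho,1+\rho]^r$ with $\|\lambda\|_2=\|\lambda'\|_2$ and*
$$\|\lambda-\lambda'\|_\infty\ge c\rho\,\frac{\log r}r,\qquad d_{TV}\Big(\sum_s\lambda_s(Z_s^2-1),\sum_s\lambda_s'(Z_s^2-1)\Big)\le\rho^{cr}.$$

**Proof.** Apply Lemma 6.3 with $m=\lfloor r/K_0\rfloor$, and set $\lambda_s=1+\rho u_s$ and $\lambda_s'=1+\rho v_s$. These vectors have equal sums, equal norms and the stated distance. Put $h=1/\|\lambda\|_2$, $b=h\lambda$ and $\beta=h\lambda'$.

For imaginary $z$, the number $\zeta=hz/(1-hz)$ satisfies $|\zeta|<1$, and $1-b_sz=(1-hz)(1-\rho u_s\zeta)$. Both factors have positive real part, so their logarithms add. Consequently
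$$|\ell_\beta(z)-\ell_b(z)|=\Big|\sum_{k>2m}\frac{(\rho\zeta)^k}k\sum_s(u_s^k-v_s^k)\Big|\le\frac rm\rho^{2m}\le C\rho^{2m}.$$
Hence $|\varphi_\beta-\varphi_b|\le C\rho^{2m}|\varphi_b|$. All weights are at most $3/\sqrt r$. For large $r_0$, (4) and (F2) give $d_{TV}(\beta,b)\le C\rho^{4m/3}\le\rho^{cr}$. ∎

**Proof of Theorem 4.1.** Normalizing the vectors of Lemma 6.4 gives spectra with $r$ nonzero entries and
$$\|\beta-b\|_\infty\ge c\rho\,r^{-3/2}\log r,\qquad d_{TV}(\beta,b)\le\rho^{cr}.\tag{11}$$

*a)* Take $\rho=\sqrt\delta$ in (11).

*b)* Put $r_j=100^jr_0$, and take $\lambda^{(j)},\lambda'^{(j)}$ from Lemma 6.4 with $r=r_j$ and $\rho=1/2$. Form $b$ by concatenating the blocks $Br_j^{-\kappa}\lambda^{(j)}$, $j\ge1$. Since $\sum_jr_j^{1-2\kappa}<\infty$, we can choose $B$ so that $\|b\|_2=1$. The sequence is non-increasing because $100^\kappa>3$. Indices in block $j$ are at most $2r_j$, so $b_s\le C_\kappa s^{-\kappa}$.

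Replace $\lambda^{(j)}$ by $\lambda'^{(j)}$ in block $j$ only. This preserves the order and the norm. Adding a common independent summand does not increase total variation, so the law changes by at most $2^{-cr_j}$.

Spectra are dense in $\mathcal B_+$: truncate, and distribute the missing squared norm over many equal small entries. By the upper bound in (1), we can therefore approximate the modified sequence by a spectrum $\beta^{(j)}$ such that
$$c_\kappa r_j^{-1-\kappa}\log r_j\le\delta_j\le C_\kappa r_j^{-\kappa},\qquad d_{TV}(\beta^{(j)},b)\le2\cdot2^{-cr_j}.$$
Since $M$ is decreasing, $M(\delta_j)\le C_\kappa r_j^{1+\kappa}$. The claim follows after discarding finitely many $j$.

*c)* Take $\rho=1/2$ and $r=\lfloor c_1M(\delta)^{2/3}\rfloor$ in (11), with a small absolute $c_1$. For small $\delta$ we have $\log r\ge\frac12\log(e/\delta)$. The distance of the spectra is then at least $c\,c_1^{-3/2}\delta\ge\delta$, and the total variation bound has the required form.

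*d)* Let $b=(1,0,\dots)$ and $b'=(1-\delta,0,\dots)$, so that $\gamma_{b'}\ge\delta$. Always $Y_b\ge-1/\sqrt2$. On the event $\{Z_1^2\le\sqrt\delta,\ Z_0\le-2\}$, however,
$$Y_{b'}+1/\sqrt2\le\sqrt{2\delta}-2\sqrt\delta<0.$$
Thus $d_K(b',b)\ge c\delta^{1/4}$. Obtain a spectrum $\beta$ by appending $k$ entries $\sqrt{\gamma_{b'}/k}$ to the entry $1-\delta$. For large $k$, we have $\|\beta-b\|_\infty=\delta$, and (1) gives $d_K(\beta,b)\ge d_K(b',b)/2$.

*e)* Let $y_1,\dots,y_m$ and $w_1,\dots,w_m$ be the nodes and weights of Gauss–Legendre quadrature on $[1/2,3/2]$. The weights are positive and sum to one, and the rule is exact for degrees less than $2m$. Choose $\nu_j$ with $y_j\nu_j^2=(m+1)w_j$. With an independent $\chi^2_{m+1}$ variable, put
$$Q=\sum_{j=1}^my_j(Z_j+\nu_j)^2+\tfrac12\chi^2_{m+1},\qquad Q'=\sum_{j=1}^my_jZ_j^2+\tfrac32\chi^2_{m+1}.$$
Both are instances of $Q_N$ with $a=1$, $T=I_{2m+1}$ and diagonal covariance matrix, the second under the null hypothesis. For imaginary $z$, with continuous logarithms,
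$$2\log\mathbb Ee^{zQ'/2}-2\log\mathbb Ee^{zQ/2}=(m+1)\Big(\int_{1/2}^{3/2}\frac{z\,dy}{1-yz}-\sum_j\frac{w_jz}{1-y_jz}\Big).$$
With $\zeta=z/(1-z)$ we have $|\zeta|<1$ and $z/(1-yz)=\sum_{k\ge0}\zeta^{k+1}(y-1)^k$. By exactness of the rule, the right-hand side has modulus at most $4(m+1)4^{-m}|\zeta|^{2m+1}$.

In particular, $Q$ and $Q'$ have the same mean and the same variance, the latter of order $m$. For large $m$, (4) and (F2) show that their standardized versions have total variation distance at most $e^{-cm}$. Their $(m+1)$-th largest eigenvalues are $1/2$ and $3/2$, so the standardized weights differ by at least $c/\sqrt m$. Taking $m=\lfloor c_2\delta^{-2}\rfloor$ with a small absolute $c_2$ proves the claim. ∎
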